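\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Alternating Paths Determine the Complexity of Projection Methods\\ for Decomposable Submodular Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard continuous solvers for decomposable submodular function minimization (DSFM) sample some of the component functions, project onto their base polytopes, and update the variables element by element. We determine how many iterations such local methods need, up to logarithmic factors, for every incidence structure and every sampling distribution. The answer is the weight of the heaviest alternating path in the incidence structure, where a component weighs the reciprocal of its sampling probability. The degrees of the elements and the correlations in the sampling play no role. The upper bound is attained by a new linearly convergent method that learns the norms in which it projects. In high dimension its rate is optimal among all algorithms, local or not. In particular, minimizing a sum of two submodular functions on $N$ elements requires $\widetilde\Omega(N^{1/3})$ projections.
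\end{abstract}

\section{Introduction}

A function $F:2^{[N]}\to\R$ is submodular if $F(X)+F(Y)\ge F(X\cap Y)+F(X\cup Y)$ for all $X,Y\subseteq[N]$. Such functions can be minimized in polynomial time, but the general algorithms are too slow for large instances in vision and learning. Those instances usually come as sums of simple terms~\cite{SK10,Kol12}, which leads to the problem
\begin{equation}\label{dsfm}
\text{DSFM:}\qquad \min_{S\subseteq[N]}\ F_b(S),\qquad F_b(S)=\sum_{r\in[R]}F_r(S)+\sum_{i\in S}b_i .
\end{equation}
Here $b\in\R^N$ collects the unary terms, and each component $F_r$ is submodular and depends only on the elements of a set $S_r$. The family $(S_r)_{r\in[R]}$ is the \emph{incidence structure}. The degree $\mu_i$ of an element $i$ is the number of sets $S_r$ that contain it.

Continuous DSFM solvers access $F_r$ through projections onto its base polytope. They include reflections and alternating projections (AP)~\cite{JBS13,NJJ14}, and random and accelerated coordinate descent (RCDM and ACDM)~\cite{EN15}. Ene, Nguyen and V\'egh~\cite{ENV17} showed that ACDM needs $\widetilde O(NR)$ projections. Li and Milenkovic~\cite{LM18} asked how the incidence structure governs these rates, and how the $K$ components that are projected in one parallel iteration should be sampled. They projected in fixed diagonal norms built from the degrees, and obtained the first three rows of Table~\ref{tab}. They also identified two obstacles. On a chain, sparsity does not improve the condition number of the sequential problem. In the parallel setting, none of their sampling distributions removes the term $\|\mu\|_1$ from their bounds. These are statements about particular algorithms and their analyses. They leave open how many iterations a given incidence structure actually requires.

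We answer this question. An \emph{alternating path} is a sequence of distinct elements in which each step stays inside one set $S_r$, and consecutive steps use different components. Suppose that every iteration draws its components from a distribution $P$, which includes component $r$ with probability $\pi_r$. Give each step through $S_r$ the weight $1/\pi_r$, and let $L_P$ be the largest weight of an alternating path. Call a method \emph{local} if elements learn about each other only through the projections. All the continuous solvers named above are local. Our main result is the following.

\begin{quote}
\emph{For every incidence structure and every $P$, the worst-case iteration complexity of DSFM for local methods is $L_P$, up to logarithmic factors} (Theorems~\ref{thm:sampling} and~\ref{thm:local}).
\end{quote}

Under uniform sampling $L_P=LR/K$, where $L<N$ is the largest number of steps in an alternating path. Thus the parallel speedup is linear in $K$ on every structure, even a dense one. Incidence relations also accelerate sequential methods, but through $L$ rather than through sparsity. The best sampling distribution solves a convex program, and it can be polynomially better than uniform sampling.

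\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & Sequential & $K$ uniform samples & Fully parallel\\ \hline
AP with incidence relations~\cite{LM18} & $N\|\mu\|_1R$ & $N\|\mu\|_1R/K$ & $N\|\mu\|_1$\\ \hline
RCDM~\cite{ENV17,LM18} & $N^2R$ & $Q_KR/K$ & $N\|\mu\|_1$\\ \hline
ACDM~\cite{ENV17,LM18} & $NR$ & $\sqrt{Q_K}\,R/K$ & $\sqrt{N\|\mu\|_1}$\\ \hline
This work, upper bound & $LR$ & $LR/K$ & $L$\\ \hline
This work, local lower bound & $LR$ & $LR/K$ & $L$\\ \hline
\end{tabular}
\caption{Iteration counts under uniform sampling, omitting logarithmic factors. Here $Q_K=\frac{R-K}{R-1}N^2+\frac{K-1}{R-1}N\|\mu\|_1$, so that $L<N\le\sqrt{Q_K}$. For an arbitrary distribution $P$, the last two rows both read $L_P$.}
\label{tab}
\end{table}

The upper bound comes from a method that changes its diagonal norms as it runs. After $T$ iterations its error is about $1/T$ times a weighted $\ell_1$ distance to the optimum, and this distance is controlled by alternating paths. We show that in high dimension no algorithm has a better rate, even with unlimited central computation (Theorem~\ref{thm:all}). This gives, to our knowledge, the first polynomial lower bound on the number of projections that holds for arbitrary DSFM algorithms. The lower bound of~\cite{NJJ14} concerns AP only. The bound of Chakrabarty, Chen and Khanna~\cite{CCK21} has the same exponent as ours, but it counts rounds of value queries and does not apply to projections.

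Other algorithms rely on global computation. Cutting plane methods use $\widetilde O(N)$ rounds of subgradients and dense linear algebra~\cite{LSW15}. Dong et al.~\cite{DJLPY22} use $\widetilde O(\|\mu\|_1)$ adaptively chosen subgradients, with polynomial overhead. Axiotis et al.~\cite{AKMSV21} use $\widetilde O(k^2)$ maximum flows and $\widetilde O(k^2|S_r|^2)$ minimizations of each $F_r$, where $k=\max_r|S_r|$. These algorithms are not local, and on some structures they need fewer than $LR$ oracle calls. Our method does only $O(|S_r|)$ arithmetic operations per projection, and its iteration count has no polynomial dependence on $k$ beyond that in $L_P$.

Several of our tools have known origins. Letting exponential weights define a quadratic norm is the idea behind Sherman's area convexity for bilinear games~\cite{She17,JT23}. We combine a dual form of this idea with projective splitting~\cite{ES09,CE18}, so that it works with projection oracles that are called at unequal rates. Restarts under an error bound~\cite{AHLL23} and bisection over level sets~\cite{Hoc01,CD09} are standard. All proofs are in the Supplement.

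\section{Background, Notation and Model}

We assume that $F_r(\emptyset)=0$, that $|S_r|\ge2$, and that every element lies in some $S_r$. Let $E=\{(r,i):i\in S_r\}$ be the set of incidences, and let $m=|E|=\|\mu\|_1\ge N$. We write $z(S)=\sum_{i\in S}z_i$, counting missing coordinates as zero. The $i$-th unit vector is $\one_i$, and $\odot$ is the element-wise product. The base polytope of $F_r$ is
\[
\B_r=\{y_r\in\R^{S_r}:\ y_r(S)\le F_r(S)\text{ for all }S,\ \ y_r(S_r)=F_r(S_r)\}.
\]
Put $\B=\prod_r\B_r\subseteq\R^E$, and define $A:\R^E\to\R^N$ by $(Ay)_i=\sum_{r:i\in S_r}y_{r,i}$. We are given a number $M\ge1$ with $M\ge\|b\|_1+\max_{y\in\B}\|y\|_1$. The dual objective of~\eqref{dsfm} and its gap are
\[
D_b(y)=\sum_i\min\{0,(Ay+b)_i\}=\min_{x\in[0,1]^N}\ip{Ay+b}{x},\qquad \gap_b(y)=\OPT_b-D_b(y),
\]
where $\OPT_b=\min_SF_b(S)$. As in~\cite{JBS13,LM18}, we also consider the proximal problem and its dual,
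\begin{equation}\label{prox}
\min_{x\in\R^N}\ \sum_rf_r(x)+\ip bx+\tfrac12\|x\|_2^2,\qquad\qquad \min_{y\in\B}\ \tfrac12\|Ay+b\|_2^2,
\end{equation}
where $f_r$ is the Lov\'asz extension of $F_r$. If $x^*$ is the primal solution, the set of dual solutions is $\Xi=\{y\in\B:Ay+b=-x^*\}$.

A set $S$ is \emph{tight} for $y_r$ if $y_r(S)=F_r(S)$. A vector $u$ is \emph{normal} at $y_r$ if $y_r$ maximizes $\ip u\cdot$ over $\B_r$. We use the following classical facts~\cite{Fuj05}.
\begin{itemize}
\item[(P1)] $\max_{y\in\B}D_b(y)=\OPT_b$.
\item[(P2)] A vector $u$ is normal at $y_r$ if and only if all sets $\{i:u_i\ge\alpha\}$ are tight for $y_r$.
\item[(P3)] For a chain $\emptyset=U_0\subseteq\dots\subseteq U_k=S_r$, the face of $\B_r$ on which all $U_j$ are tight is the product of the base polytopes of the submodular functions $X\mapsto F_r(U_{j-1}\cup X)-F_r(U_{j-1})$, $X\subseteq U_j\setminus U_{j-1}$.
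\item[(P4)] The cone of feasible directions at a point of $\B_r$ is generated by its members of the form $\one_j-\one_i$.
\end{itemize}

Our oracle is the skewed projection of~\cite{LM18}: for $w>0$, the point $\Pi_{\B_r,w}(z)$ minimizes $\sum_iw_i(y_i-z_i)^2$ over $y\in\B_r$. Thus $y_r=\Pi_{\B_r,w}(z)$ exactly when $w\odot(z-y_r)$ is normal at $y_r$. Projections and real arithmetic are taken to be exact.

\subsection{Alternating Paths and Local Methods}

\begin{definition}
An \emph{alternating path} consists of distinct elements $v_0,\dots,v_\ell$ and labels $r_1,\dots,r_\ell$ such that $v_{j-1},v_j\in S_{r_j}$ and $r_j\ne r_{j+1}$ for all $j$. A label may recur. For $\tau\in\R^R_{>0}$, let $L_\tau$ be the maximum of $\sum_j\tau_{r_j}$ over all alternating paths, and let $\|y\|_{1,\tau}=\sum_r\tau_r\|y_r\|_1$. When all $\tau_r=1$ we write $L$ for $L_\tau$.
\end{definition}

Note that $L_\tau\ge\max_r\tau_r$. In iteration $t$, a method projects once onto $\B_r$ for each $r$ in a set $C_t\subseteq[R]$. For an integer vector $\tau$, the schedule $(C_t)$ is \emph{$\tau$-regular} if each $r$ occurs among any $\tau_r$ consecutive sets. The schedule is \emph{sampled from $P$} if the sets $C_t$ are independent with law $P$. In that case we put $\pi_r=\mathbb P(r\in C_t)$, assume $\pi_r>0$, and write $L_P=L_{1/\pi}$.

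\begin{definition}
In a \emph{local method}, every element knows the incidence structure, the schedule, $b$, $M$, the target accuracy, and a shared random string. For each $r\in C_t$, every $i\in S_r$ chooses numbers $z_i$ and $w_i>0$, and is then told the $i$-th coordinate of $\Pi_{\B_r,w}(z)$. Its choices may depend arbitrarily on what it was told in earlier iterations. At the end, each element outputs its own coordinates of the solution.
\end{definition}

No linear span condition is imposed. Apart from their stopping tests, the projection algorithms of~\cite{JBS13,NJJ14,EN15,LM18} are local, with any choice of skewed norms and weighted proximal terms.

\section{Continuous DSFM Algorithms with Learned Norms}

We begin with the error bound that brings in alternating paths. It is a weighted $\ell_1$ refinement of the path-augmentation lemmas in~\cite[Lemma 4.1]{ENV17} and~\cite[Lemma 3.1]{LM18}.

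\begin{lemma}\label{lem:error}
For every $b$, $\tau$ and $y\in\B$, there is a maximizer $y'$ of $D_b$ over $\B$ such that
\[
\|y'-y\|_\infty\le\gap_b(y)\qquad\text{and}\qquad\|y'-y\|_{1,\tau}\le2L_\tau\,\gap_b(y).
\]
\end{lemma}

The degrees do not appear in this lemma. They enter the earlier rates because a fixed norm must divide the step of an element among its components before knowing which of them have to move. The method below finds this out during the run.

\subsection{The Reweighted Projection Method (RPM)}

On an incidence $e=(r,i)$, the component proposes a primal value $u_e$ and a dual value $y_e$. The element proposes a primal value $x_i$ and a dual value $z_e$. The two disagreements are accumulated in variables $\sigma_e$ and $\xi_e$, and are measured by the potential
\[
H(\sigma,\xi)=\sqrt{\beta^2\cosh^2\sigma+\xi^2}.
\]
The gradient of $H$ determines the next point to be projected. The value of $H$ determines the norm.

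\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: One Epoch of the RPM}\\ \hline
\textbf{Input}: $y^0\in\B$, $b$, $\beta>0$, $\tau$, $T$\\
0: For all $e\in E$: $\sigma_e,\xi_e,p_e,q_e,u_e\leftarrow0$, \ $w_e\leftarrow\beta$, \ $y_e\leftarrow y^0_e$\\
1: For $t=1,\dots,T$:\\
2: \quad For $r\in C_t$:\\
3: \qquad $(w_e,p_e,q_e)\leftarrow(H,\partial_\sigma H,\partial_\xi H)(\sigma_e,\xi_e)$ for all $e=(r,i)$, $i\in S_r$\\
4: \qquad $y_r\leftarrow\Pi_{\B_r,w_r^{-1}}(y_r^0+p_r+w_r\odot q_r)$, \quad $u_r\leftarrow q_r+w_r^{-1}\odot(y^0_r+p_r-y_r)$\\
5: \quad For $i\in[N]$: $x_i\leftarrow$ the point of $[-\frac12,\frac12]$ nearest to $\big(A(w\odot q-p-y^0)-b\big)_i\big/(Aw)_i$\\
6: \quad For $e=(r,i)\in E$: $z_e\leftarrow y^0_e+p_e+w_e(x_i-q_e)$,\\
\phantom{6:} \qquad $\sigma_e\leftarrow\sigma_e+(x_i-u_e)/(8\tau_r)$, \quad $\xi_e\leftarrow\xi_e+(z_e-y_e)/(8\tau_r)$\\
7: Output $\bar y=\frac1T\sum_ty^t$ and $\bar x=\frac12\one+\frac1T\sum_tx^t$, where $y^t,x^t$ are the values in iteration $t$\\ \hline
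\end{tabular}
\end{center}

The method is local, since Step 4 is the only place where elements interact. Steps 5--7 can be performed lazily. The value $x_i$ changes only when a component containing $i$ is projected. Between two projections of $r$, the increments of $\sigma_{r,i}$ and $\xi_{r,i}$ are determined by the elapsed time and by a running sum of $x_i$. Hence a projection onto $\B_r$ is accompanied by $O(|S_r|)$ operations, and an epoch by $O(m)$ more.

\begin{theorem}\label{thm:epoch}
On a $\tau$-regular schedule, Algorithm 1 outputs $\bar y\in\B$ and $\bar x\in[0,1]^N$ such that, for every $y'\in\B$ and $d=y'-y^0$,
\begin{equation}\label{rate}
\ip{Ay'+b}{\bar x}-D_b(\bar y)\ \le\ \frac8T\sum_{e=(r,i)\in E}\tau_r\Big[\beta+|d_e|\ln\Big(1+\frac{4|d_e|}{\beta}\Big)\Big].
\end{equation}
\end{theorem}

If $y'$ is optimal, the left side is at least $\gap_b(\bar y)$. For small $\beta$, the right side is $\widetilde O(\|y'-y^0\|_{1,\tau}/T)$. Together with Lemma~\ref{lem:error}, this shows that one epoch reduces the gap by a constant factor. An epoch also lets elements decide locally on which side of a minimizer they lie. Say that $i$ is \emph{$\gamma$-forced in} if $F_b(S)\ge\OPT_b+\gamma$ for all $S\not\ni i$, and \emph{$\gamma$-forced out} if this holds for all $S\ni i$.

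\begin{lemma}\label{lem:epoch}
Let $\Delta>0$ and $\gap_b(y^0)\le\Delta$. Run Algorithm 1 on a $\tau$-regular schedule with $\beta=\Delta/m$ and $T\ge160L_\tau\ln(1+8m)$. Then $\gap_b(\bar y)\le\Delta/4$. Moreover, $\bar x_i\ge3/4$ if $i$ is $\Delta$-forced in, and $\bar x_i\le1/4$ if $i$ is $\Delta$-forced out.
\end{lemma}

Repeating epochs solves both the discrete and the proximal problem.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le M$. On any $\tau$-regular schedule, a deterministic local method computes each of the following in $O(L_\tau\Gamma)$ iterations:
\begin{itemize}
\item[(i)] a point $y\in\B$ with $\gap_b(y)\le\epsilon$, where $\Gamma=\log m\cdot\log(2M/\epsilon)$;
\item[(ii)] the minimal minimizer of $F_b$, if $F_b$ is integer-valued, where $\Gamma=\log m\cdot\log(NM)$;
\item[(iii)] a point $y\in\B$ with $\|Ay+b+x^*\|_1\le\epsilon$, where $\Gamma=\log^2m\cdot\log(NM/\epsilon)$.
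\end{itemize}
\end{theorem}

For instance, cycling through the components $K$ at a time, in any fixed order, takes $\widetilde O(LR/K)$ iterations with no randomness.

Computing $L_\tau$ is a longest path problem, but the method uses it only to set the epoch length, and any upper bound will do. One can therefore run the method with successively doubled guesses. Every run whose guess is at least $L_\tau$ is correct, and the first such run ends within a constant factor of the stated bound. The same applies to $L_P$ below.

\subsection{Arbitrary Sampling Distributions}

The next two theorems form our main result.

\begin{theorem}\label{thm:sampling}
Let the schedule be sampled from any distribution $P$, and let $0<\delta\le1/2$. With probability at least $1-\delta$, a local method performs each task of Theorem~\ref{thm:main} in $O\big(L_P\,\Gamma\log(RL_P\Gamma/\delta)\big)$ iterations.
\end{theorem}

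\begin{theorem}\label{thm:local}
For every incidence structure and every $P$, there are two integer-valued instances with $M=4N$ that have the following property. Any local method that stops after at most $L_P/9$ iterations outputs a minimizer with probability less than $2/3$ on one of them. The same holds for task (iii) with $\epsilon<1/N$.
\end{theorem}

The lower bound is a propagation argument of the kind used in distributed optimization~\cite{SBBLM17}. It counts the time that one bit needs to cross the heaviest alternating path. Theorem~\ref{thm:sampling} says that solving the whole problem takes hardly longer.

The quantity $L_P$ depends only on the marginals of $P$. Correlating the samples, as the equitable colorings of~\cite{LM18} do, can therefore save at most logarithmic factors over the RPM. With $K$ projections per iteration, the best marginals minimize the convex function $L_{1/\pi}$ subject to $0<\pi_r\le1$ and $\sum_r\pi_r\le K$. For $K=1$ the optimum has a simple dual form.

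\begin{corollary}\label{cor:opt}
Let $\mathcal N\subseteq\R^R$ be the convex hull of the vectors that count how often an alternating path uses each label. Over all distributions that sample one component per iteration,
\[
\min_PL_P=\max_{\nu\in\mathcal N}\Big(\sum_r\sqrt{\nu_r}\Big)^2\le\min\Big\{LR,\ \frac12\Big(\sum_r\sqrt{|S_r|}\Big)^2\Big\}.
\]
\end{corollary}

\subsection{Lower Bounds without Locality}

Now let one central algorithm see all the answers and choose all the queries of the next iteration. On a fixed structure it may beat $L_P$, for example by learning small components completely. The next theorem shows that it cannot beat the rate~\eqref{rate} once the dimension is large.

\begin{theorem}\label{thm:all}
Fix an incidence structure and a distribution $P$, with parameters $L$ and $L_P$. There is an $n=O(L^2\log(2L_P))$ such that, after every element is replaced by $2n$ copies, the structure carries a family of integer-valued instances with the following properties.
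\begin{itemize}
\item[(a)] We have $0\in\B$ and $\gap_b(0)\le n$. Every $y\in\B$ satisfies $\|y\|_\infty\le1$ and $\|y\|_{1,1/\pi}\le4nL_P$.
\item[(b)] No randomized algorithm that uses $T\le L_P/20$ iterations sampled from $P$ finds, with probability at least $2/3$ on every instance, a point $y\in\B$ with $\gap_b(y)<n/2$. The same holds for finding a minimizer of $F_b$.
\end{itemize}
\end{theorem}

So the gap after $T\approx L_P/20$ iterations is still $\Omega(\|y^*-y^0\|_{1,1/\pi}/T)$, for $y^0=0$ and any optimal $y^*$. This matches Theorem~\ref{thm:epoch} up to logarithmic factors. The construction chains hidden-set functions like those of Svitkina and Fleischer~\cite{SF11}, in the manner of the convex lower bounds in~\cite{Nem94,WS16}.

\begin{corollary}\label{cor:two}
A randomized algorithm that minimizes $F_1+F_2$ with probability at least $2/3$ using only skewed projections needs $\Omega((N/\log N)^{1/3})$ of them. This holds even if $F_1$ and $F_2$ take integer values of magnitude $O(N)$.
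\end{corollary}

\section{Examples}

We illustrate the results on four structures. The comparisons are between proved bounds. We report no numerical experiments, and we have not optimized the constants.

\begin{example}[Dense structures]
Let $R\ge2$ and $S_r=[N]$ for all $r$. With $K$ projections per iteration, the bounds of~\cite{LM18} are $N^2R$ for RCDM and $NR/\sqrt K$ for ACDM. The RPM needs $\widetilde O(NR/K)$ iterations. No distribution does substantially better: some $r$ has $\pi_r\le K/R$, and a path that uses $r$ in every other step gives $L_P\ge(N-1)R/(2K)$.
\end{example}

\begin{example}[Chains]
Let $S_r=\{r,r+1\}$, as in~\cite[Example 3.1]{LM18}. Then $L_P=\sum_r1/\pi_r\ge R^2/K$. This sparse structure therefore costs $\Omega(NR/K)$ iterations for every local method and every sampling distribution.
\end{example}

\begin{example}[A small core]
Suppose that there are $c$ core elements, such as latent variables, and that each $S_r$ has at most one element outside the core. Every step of a path meets the core, so $L\le2c$. The RPM needs $\widetilde O(cR)$ sequential or $\widetilde O(c)$ fully parallel iterations. The bounds for ACDM are $NR$ and at least $N$.
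\end{example}

\begin{example}[Nonuniform sampling]
Let the components be the edges of a path of length $h$ together with $h^2$ pendant edges, and let $K=1$. Uniform sampling has $L_P\ge hR=\Omega(R^{3/2})$. Spreading half of the probability over the path and half over the pendant edges gives $L_P\le2h^2+4h^2\le6R$. The equal marginals required in~\cite{LM18} can thus lose a polynomial factor.
\end{example}

The projection complexity of unrestricted algorithms, as a function of $N$ alone, is not settled here. For $R=2$, it lies between the $\widetilde\Omega(N^{1/3})$ of Corollary~\ref{cor:two} and $\widetilde O(N)$.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

\section{Proof of Lemma~\ref{lem:error}}

Among the maximizers of $D_b$, let $y'$ be closest to $y$ in $\ell_1$. By (P4), each $y_r-y'_r$ can be written as $\sum_{i,j}\phi^r_{ij}(\one_j-\one_i)$, where $\phi^r\ge0$ and only directions feasible at $y'_r$ are used. Choose a representation with the smallest sum of coefficients. Regard $\phi^r_{ij}>0$ as flow on an arc $i\to j$ with label $r$.

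No element is both the head of one arc and the tail of another with the same label. Indeed, given arcs $i\to j$ and $j\to k$, the sum $\one_k-\one_i$ of their directions is feasible, and using it would lower the sum of coefficients. Hence $|y_{r,i}-y'_{r,i}|$ is the total flow on the arcs with label $r$ that meet $i$.

Take any nonempty set of arcs, and move $y'$ by a small equal amount along each of them, in the block given by its label. The new point lies in $\B$ by convexity, and it is strictly closer to $y$. It must therefore have a smaller value of $D_b$. Moving along a directed cycle leaves $Ay'$ unchanged, so there is no directed cycle.

Put $v=Ay+b$ and $v'=Ay'+b$. The net inflow at $i$ is $v_i-v_i'$. Being acyclic, the flow decomposes into weighted simple paths, which start at the elements with $v_i<v'_i$ and end at the elements with $v_j>v'_j$. By the second paragraph, these paths are alternating. Moving along a path from $i$ to $j$ lowers $v'_i$ and raises $v'_j$ by the same small amount. This decreases $D_b$ only if $v'_i\le0$ and $v'_j\ge0$. Thus $v_i<v'_i\le0$ at every starting point, and $v_j>v'_j\ge0$ at every end point. By (P1),
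\[
\gap_b(y)=\sum_i\big(\min\{0,v'_i\}-\min\{0,v_i\}\big)=\sum_{i:\,v_i<v'_i}(v'_i-v_i),
\]
which is the total weight of the paths. A path of unit weight contributes at most $1$ to each $|y_e-y'_e|$, and it contributes $2\sum_j\tau_{r_j}\le2L_\tau$ to $\|y-y'\|_{1,\tau}$. Both bounds follow. \qed

\section{Proof of Theorem~\ref{thm:epoch}}

We need two lemmas. The first one keeps the steps bounded, however uneven the weights are. It uses the following inequality. If $X$ is tight for $y\in\B_r$ and $Y$ is tight for $y'\in\B_r$, then
\begin{equation}\label{cross}
y(X\setminus Y)\ge F_r(X)-F_r(X\cap Y)\ge F_r(X\cup Y)-F_r(Y)\ge y'(X\setminus Y).
\end{equation}

\begin{lemma}\label{lem:max}
Let $u$ be normal at $y\in\B_r$, let $u'$ be normal at $y'\in\B_r$, and let $w>0$. Then
\[
\|u-u'\|_\infty\le\|u-u'+w^{-1}\odot(y-y')\|_\infty .
\]
\end{lemma}
\begin{proof}
Fix $j$. By (P2), the set $X=\{i:u_i\ge u_j\}$ is tight for $y$, and $Y=\{i:u'_i>u'_j\}$ is tight for $y'$. The set $X\setminus Y$ contains $j$, so by~\eqref{cross} it contains some $i$ with $y_i\ge y'_i$. Then $u_j-u'_j\le u_i-u'_i\le u_i-u'_i+(y_i-y'_i)/w_i$. Exchanging the two pairs gives the bound for the other sign.
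\end{proof}

\begin{lemma}\label{lem:H}
Let $(w,p,q)=(H,\partial_\sigma H,\partial_\xi H)(\sigma,\xi)$. Then $|p|\le w$ and $|q|\le1$. For $|s|\le1/3$ and all $h\in\R$,
\[
H(\sigma+s,\xi+wh)\le w+ps+wqh+2w(s^2+h^2).
\]
\end{lemma}
\begin{proof}
We have $p=\beta^2\cosh\sigma\sinh\sigma/w$ and $q=\xi/w$, which gives the first two bounds. Between $\sigma$ and $\sigma+s$, the second derivative of $\cosh^2$ is at most $4\mathrm e^{2/3}\cosh^2\sigma\le8\cosh^2\sigma$. Hence $Z=H(\sigma+s,\xi+wh)^2$ satisfies
\[
Z-w^2\le2wps+4w^2s^2+2w^2qh+w^2h^2 .
\]
Now use $\sqrt Z\le w+(Z-w^2)/(2w)$.
\end{proof}

\paragraph{Optimality of the two proposals.} At all times $u_r$ is normal at $y_r$, and
\begin{equation}\label{link}
u_r+w_r^{-1}\odot(y_r-y_r^0)=q_r+w_r^{-1}\odot p_r .
\end{equation}
This holds initially and after every execution of Step 4. The zero vector is normal at $y^0_r$, so Lemmas~\ref{lem:max} and~\ref{lem:H} give $\|u\|_\infty\le2$.

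Let $\tilde x_i$ be the number that is clipped in Step 5. Then $(Az+b)_i=(Aw)_i(x_i-\tilde x_i)$. This is positive only if $x_i=-\frac12$, and negative only if $x_i=\frac12$. Therefore, for all $t$, all $x'\in[-\frac12,\frac12]^N$ and all $y'\in\B$,
\begin{equation}\label{opt}
\ip{Az^t+b}{x^t}\le\ip{Az^t+b}{x'},\qquad\ip{y^t}{u^t}\ge\ip{y'}{u^t}.
\end{equation}

\paragraph{One incidence.} Fix $e=(r,i)$. Divide $\{1,\dots,T\}$ into windows, starting a window at $t=1$ and at every $t$ with $r\in C_t$. By regularity, each window $I$ has $|I|\le\tau_r$. On $I$, the values $w_e,p_e,q_e,y_e,u_e$ used in Steps 5 and 6 are constant. Moreover, $(w_e,p_e,q_e)$ are the value and the gradient of $H$ at the state $(\sigma_e,\xi_e)$ with which the window begins.

Drop the index $e$, and put $g=q-u$ and $k_t=x^t_i-q$. By~\eqref{link} and Step 6, we have $y-y^0=p+wg$ and $z^t-y^0=p+wk_t$. Over the window, the state changes by $(s,wh)$, where
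\[
s=\frac1{8\tau_r}\sum_{t\in I}(k_t+g),\qquad h=\frac1{8\tau_r}\sum_{t\in I}(k_t-g).
\]
Since $|k_t+g|=|x^t_i-u|\le5/2$, we have $|s|\le5/16<1/3$. By Cauchy--Schwarz, $s^2+h^2\le\frac1{32\tau_r}\sum_{t\in I}(k_t^2+g^2)$. By Lemma~\ref{lem:H}, the increase of $8\tau_rH$ over the window is therefore at most
\begin{align*}
\sum_{t\in I}\big[p(k_t+g)+wq(k_t-g)+w(k_t^2+g^2)\big]
&=\sum_{t\in I}\big[(p+wk_t)(q+k_t)-(p+wg)(q-g)\big]\\
&=\sum_{t\in I}\big[(z^t_e-y^0_e)x^t_i-(y^t_e-y^0_e)u^t_e\big].
\end{align*}

\paragraph{Summation.} Let $\sigma,\xi$ denote the final state. Summing over all windows and all incidences gives
\begin{equation}\label{sum}
8\sum_{e=(r,i)}\tau_r\big(H(\sigma_e,\xi_e)-\beta\big)\le\sum_{t=1}^T\big[\ip{A(z^t-y^0)}{x^t}-\ip{y^t-y^0}{u^t}\big].
\end{equation}
By~\eqref{opt}, the $t$-th term on the right is at most
\begin{align*}
&\ip{Az^t+b}{x'}-\ip{Ay^0+b}{x^t}-\ip d{u^t}\\
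&\qquad=\ip{Ay^t+b}{x'}-\ip{Ay'+b}{x^t}+\ip{z^t-y^t}{A^\top x'}+\ip d{A^\top x^t-u^t}.
\end{align*}
By Step 6, the last two terms sum over $t$ to $8\sum_e\tau_r(\xi_ex'_i+\sigma_ed_e)$. The sum of the coordinates of $Ay+b$ is the same for all $y\in\B$. So in the first two terms we may add $\frac12\one$ to both $x'$ and $x^t$. Choose $x'$ so that $\ip{A\bar y+b}{x'+\frac12\one}=D_b(\bar y)$. Then~\eqref{sum} yields
\[
T\big[\ip{Ay'+b}{\bar x}-D_b(\bar y)\big]\le8\sum_{e=(r,i)}\tau_r\Big[\beta+\tfrac12|\xi_e|+|\sigma_e||d_e|-H(\sigma_e,\xi_e)\Big].
\]
Finally, $H(\sigma,\xi)\ge\max\{|\xi|,\beta\cosh\sigma\}\ge\frac12|\xi|+\frac\beta4\mathrm e^{|\sigma|}$, and $s|d_e|-\frac\beta4\mathrm e^s\le|d_e|\ln(1+4|d_e|/\beta)$ for all $s$. This proves~\eqref{rate}. \qed

\section{Proof of Lemma~\ref{lem:epoch}}

Let $b'$ be any vector with $\gap_{b'}(y^0)\le2\Delta$. Lemma~\ref{lem:error} gives a maximizer $y'$ of $D_{b'}$ with $\|y'-y^0\|_\infty\le2\Delta$ and $\|y'-y^0\|_{1,\tau}\le4L_\tau\Delta$. Since $\tau_r\le L_\tau$, the right side of~\eqref{rate} is at most
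\[
\frac{8L_\tau\Delta}{T}\big(1+4\ln(1+8m)\big)\le\frac\Delta4 .
\]
Also $\ip{Ay'+b'}{\bar x}\ge D_{b'}(y')=\OPT_{b'}$. Hence
\begin{equation}\label{perturb}
\OPT_{b'}-\ip{b'-b}{\bar x}-D_b(\bar y)\le\Delta/4 .
\end{equation}
The choice $b'=b$ gives $\gap_b(\bar y)\le\Delta/4$.

If $i$ is $\Delta$-forced in, take $b'=b+\Delta\one_i$. Then $\OPT_{b'}=\OPT_b+\Delta$ and $D_{b'}(y^0)\ge D_b(y^0)$, so~\eqref{perturb} applies. As $D_b(\bar y)\le\OPT_b$, it gives $1-\bar x_i\le1/4$.

If $i$ is $\Delta$-forced out, take $b'=b-\Delta\one_i$. Then $\OPT_{b'}=\OPT_b$ and $D_{b'}(y^0)\ge D_b(y^0)-\Delta$, so~\eqref{perturb} applies and gives $\bar x_i\le1/4$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Given a point with gap at most $\Delta$, and given $0<\gamma\le\Delta$, the procedure $\textsc{Restart}(\Delta,\gamma)$ runs the epochs of Lemma~\ref{lem:epoch} with parameters $\Delta,\Delta/4,\Delta/16,\dots$. Each epoch starts from the output $\bar y$ of the previous one. The procedure stops after the first epoch whose parameter is at most $\gamma$. It takes $O(L_\tau\log m\log(2\Delta/\gamma))$ iterations, and it returns a point with gap at most $\gamma/4$. It also returns the set $\widehat S=\{i:\bar x_i>1/2\}$, which contains every element that is $\gamma$-forced in and none that is $\gamma$-forced out.

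\subsection{The Discrete Problem}

In the first $\max_r\tau_r\le L_\tau$ iterations we project the origin onto every $\B_r$, which gives a point of $\B$. Its gap is at most $2M$ for every unary term, because $D_b$ is $1$-Lipschitz in $\ell_1$. Now $\textsc{Restart}(2M,\epsilon)$ proves (i).

For (ii), let $S^*$ be the minimal minimizer, and add $1/(2N)$ to every $b_i$. Every other minimizer of $F_b$ strictly contains $S^*$, and every non-minimizer was worse by at least $1$. After the perturbation, every $S\ne S^*$ is thus worse than $S^*$ by at least $1/(2N)$. Hence $\textsc{Restart}(2M,1/(2N))$ returns $\widehat S=S^*$.

\subsection{The Proximal Problem}

We maintain $a\in\R^N$, $y\in\B$ and $\rho>0$ such that
\begin{equation}\label{inv}
\|a-x^*\|_\infty\le\rho,\qquad\|Ay+b+x^*\|_1\le3N\rho .
\end{equation}
This holds for $a=0$, $\rho=M$ and any $y\in\B$. To prove (iii), it suffices to halve $\rho$ in $O(L_\tau\log^2m)$ iterations.

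For any $b'$ we have $\|Ay+b'\|_1=F_{b'}([N])-2D_{b'}(y)$, and hence
\begin{equation}\label{l1}
2\,\gap_{b'}(y)=\|Ay+b'\|_1-\min_{y'\in\B}\|Ay'+b'\|_1 .
\end{equation}
For $b'=b+x^*$, the maximizers of $D_{b'}$ form the set $\Xi$. By Lemma~\ref{lem:error}, there is a $y^*\in\Xi$ with $\|y-y^*\|_\infty\le2N\rho$. By optimality in~\eqref{prox}, the restriction of $x^*$ to $S_r$ is normal at $y^*_r$. So each set $Z_\alpha=\{i:x^*_i>\alpha\}$ is tight for every $y^*_r$.

\paragraph{Threshold problems.} Fix $s\in\{0,\dots,7\}$, and let $\alpha$ range over the grid $s\rho/2+4\rho\mathbb Z$. Let $\lambda_i$ be the grid point in $(a_i-2\rho,a_i+2\rho]$. Put $V_\alpha=\{i:\lambda_i=\alpha\}$ and $U_\alpha=\{i:\lambda_i>\alpha\}$. Since $|\lambda_i-x^*_i|\le3\rho$, we have
\[
U_\alpha\subseteq Z_\alpha\subseteq U_\alpha\cup V_\alpha .
\]
Let $\B'_r$ be the face of $\B_r$ on which all $U_\alpha$ are tight. By (P3), it is the base polytope of
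\[
F'_r(S)=\sum_\alpha\big[F_r(U_\alpha\cup(S\cap V_\alpha))-F_r(U_\alpha)\big].
\]
The \emph{threshold problem} is to minimize $\Psi(S)=\sum_rF'_r(S)+(b+\lambda)(S)$. It is a DSFM problem on the same incidence structure.

Let $\Phi_\alpha(Z)=F_b(Z)+\alpha|Z|$. Since $Ay^*+b=-x^*$, we have $\Phi_\alpha(Z)\ge\sum_{i\in Z}(\alpha-x_i^*)$, with equality at $Z=Z_\alpha$. Up to a constant, $\Psi(S)$ equals $\sum_\alpha\Phi_\alpha(U_\alpha\cup(S\cap V_\alpha))$. For $S^\circ=\{i:x^*_i>\lambda_i\}$, it follows that
\begin{equation}\label{margin}
\Psi(S)-\Psi(S^\circ)\ge\sum_{i\in S\triangle S^\circ}|x^*_i-\lambda_i| .
\end{equation}

\paragraph{Projecting onto the faces.} Let $c=5\lambda/(4\rho)$, restricted to $S_r$. Distinct entries of $c$ differ by at least $5$. Suppose that $u$ is normal at $v\in\B_r$ and that $\|u-\kappa c\|_\infty\le2\kappa$ for some $\kappa>0$. Then every upper level set of $c$ is an upper level set of $u$, so $v\in\B'_r$. Since $\ip c\cdot$ is constant on $\B_r'$, the vector $u-\kappa c$ is normal to $\B'_r$ at $v$. We use this observation twice.

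First, take $y^0_r=\Pi_{\B_r,\one}(y_r+Mc)$ and $\kappa=M$. As $\|y_r-y_r^0\|_\infty\le2M$, the point $y^0_r$ is the Euclidean projection of $y_r$ onto $\B'_r$. This is our starting point for the threshold problem. It is computed in $\max_r\tau_r$ iterations.

Second, in the threshold problem, Step 4 asks for $\Pi_{\B'_r,w^{-1}}(v^0+w\odot g)$ with some $v^0\in\B'_r$ and $\|g\|_\infty\le2$. We compute $v=\Pi_{\B_r,w^{-1}}(v^0+w\odot(g+c))$ instead. The vector $u=g+c-w^{-1}\odot(v-v^0)$ is normal at $v$, and $c$ is normal at $v^0$. Lemma~\ref{lem:max} gives $\|u-c\|_\infty\le2$. So $v$ is the required projection. Both simulations are local, because element $i$ knows $c_i$.

\paragraph{The starting gap.} Let $y^\circ_r$ be the Euclidean projection of $y^*_r$ onto $\B'_r$. We claim that $y^\circ$ is dual optimal for the threshold problem.

Fix $r$ and $\alpha$, intersect all sets with $S_r$, and put $u=y^*_r-y^\circ_r$. By (P2) and (P3), the sets
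\[
J=U_\alpha\cup\{i\in V_\alpha:u_i>0\}\qquad\text{and}\qquad J'=U_\alpha\cup\{i\in V_\alpha:u_i\ge0\}
\]
are tight for $y^\circ_r$. Inequality~\eqref{cross} gives $u(J\setminus Z_\alpha)\le0$ and $u(Z_\alpha\setminus J')\ge0$. But $u$ is positive on the first set and negative on the second. Both are therefore empty, that is, $J\subseteq Z_\alpha\subseteq J'$. In particular $u$ vanishes on $Z_\alpha\setminus J$, so
\[
y^\circ_r(Z_\alpha)=F_r(J)+y_r^*(Z_\alpha)-y^*_r(J)\ge F_r(Z_\alpha).
\]
Thus every $Z_\alpha$ is tight for $y^\circ_r$. Moreover, $y_r^\circ\le y_r^*$ on $S^\circ$, and $y^\circ_r\ge y^*_r$ elsewhere. Since $Ay^*+b+\lambda=\lambda-x^*$, the vector $Ay^\circ+b+\lambda$ is negative on $S^\circ$ and nonnegative elsewhere. By tightness, its sum over $S^\circ$ is $\Psi(S^\circ)$. This proves the claim.

Euclidean projections are nonexpansive, so the gap of $y^0$ is at most
\[
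\|y^0-y^\circ\|_1\le\sqrt m\,\|y-y^*\|_2\le2mN\rho .
\]

\paragraph{Updating $a$.} Run $\textsc{Restart}(2mN\rho,\rho/4)$ on each of the eight threshold problems. This takes $O(L_\tau\log^2m)$ iterations. By~\eqref{margin}, the answer $i\in\widehat S$ implies $x^*_i>\lambda_i-\rho/4$, and the answer $i\notin\widehat S$ implies $x^*_i<\lambda_i+\rho/4$.

The eight thresholds tested by $i$ are consecutive multiples of $\rho/2$. The smallest is at most $a_i-3\rho/2$, so its answer is ``in''. The largest exceeds $a_i+3\rho/2$, so its answer is ``out''. Hence some threshold $\alpha$ has the answer ``in'' while $\alpha+\rho/2$ has the answer ``out''. Element $i$ sets $a'_i=\alpha+\rho/4$. Then $\|a'-x^*\|_\infty\le\rho/2$.

\paragraph{Updating $y$.} Return to the original components, with the unary term $b+a'$. By~\eqref{inv} and~\eqref{l1}, the gap of $y$ is at most $2N\rho$. So $\textsc{Restart}(2N\rho,N\rho)$ yields a point $y^+$ with gap at most $N\rho/4$. The minimum in~\eqref{l1} is at most $\|a'-x^*\|_1\le N\rho/2$, and hence $\|Ay^++b+a'\|_1\le N\rho$. It follows that $\|Ay^++b+x^*\|_1\le3N\rho/2$. Thus $(a',y^+,\rho/2)$ satisfies~\eqref{inv}. \qed

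\section{Proofs of Theorem~\ref{thm:sampling} and Corollary~\ref{cor:opt}}

Absorb the constant of Theorem~\ref{thm:main} into $\Gamma\ge1$. Put $\kappa=2\ln(2RL_P\Gamma/\delta)$ and $\tau_r=\lceil\kappa/\pi_r\rceil$. Then $L_\tau\le2\kappa L_P$, so the method runs for at most $2\kappa L_P\Gamma$ iterations. A given stretch of $\tau_r$ iterations misses $r$ with probability $(1-\pi_r)^{\tau_r}\le\mathrm e^{-\kappa}$. The schedule therefore fails to be $\tau$-regular with probability at most
\[
2\kappa RL_P\Gamma\,\mathrm e^{-\kappa}=\delta\kappa\,\mathrm e^{-\kappa/2}\le\delta .
\]
Theorem~\ref{thm:main} holds for every regular schedule, which proves Theorem~\ref{thm:sampling}.

For the corollary, note that $L_P=\max_{\nu\in\mathcal N}\sum_r\nu_r/\pi_r$. The sum is linear in $\nu$ and convex in $\pi$, and $\mathcal N$ is compact. So the minimax theorem applies. By Cauchy--Schwarz, the infimum of the sum over probability vectors $\pi$ is $(\sum_r\sqrt{\nu_r})^2$. The two upper bounds follow from $\sum_r\nu_r\le L$ and $\nu_r\le|S_r|/2$. The latter holds because steps with the same label are disjoint. \qed

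\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $v_0,\dots,v_\ell$, with labels $r_1,\dots,r_\ell$, be an alternating path that attains $L_P$. Put $t_0=0$ and $t_j=\min\{t>t_{j-1}:r_j\in C_t\}$. The increments $t_j-t_{j-1}$ are independent and geometric with parameters $\pi_{r_j}$. For $s>0$,
\[
\mathbb E\,\mathrm e^{-st_\ell}=\prod_j\frac{\pi_{r_j}}{\mathrm e^s-1+\pi_{r_j}}\le\prod_j\frac1{1+s/\pi_{r_j}}\le\frac1{sL_P}.
\]
Markov's inequality with $s=1/T$ gives
\begin{equation}\label{time}
\mathbb P(t_\ell\le T)\le\mathrm eT/L_P .
\end{equation}

For $\zeta\in\{-1,1\}$, define an instance as follows. Let $b=0$, and let $F_r(S)$ be twice the number of steps with label $r$ that have exactly one endpoint in $S$. In addition, add $\zeta$ to $F_{r_1}(S)$ whenever $v_0\in S$. If $\zeta=-1$, every minimizer contains the whole path. If $\zeta=1$, every minimizer avoids it. Also $x^*=-\zeta/(\ell+1)$ on the path. In both tasks, a correct output of $v_\ell$ therefore determines $\zeta$.

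Steps with the same label are disjoint. Hence each $\B_r$ is a product with one factor for each of its steps, and all remaining coordinates are zero. A skewed projection acts on each factor separately. Only the factor of step $1$ depends on $\zeta$.

Fix the schedule and the random string. We show by induction on $t$ that, for all $j\ge1$ with $t<t_j$, the answers that $v_j$ receives in iteration $t$ do not depend on $\zeta$. Only the steps $j$ and $j+1$ can give it a nonzero answer.
\begin{itemize}
\item An answer from step $j+1$ is determined by the queries of $v_j$ and $v_{j+1}$. By induction, these do not depend on $\zeta$.
\item An answer from step $j$ requires $r_j\in C_t$. Since $t<t_j$, this forces $t\le t_{j-1}$, and in particular $j\ge2$. The queries of $v_{j-1}$ and $v_j$ then use only answers received before iteration $t_{j-1}$. By induction, these do not depend on $\zeta$ either.
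\end{itemize}
So if $t_\ell>T$, the output of $v_\ell$ is the same in both instances. For $T\le L_P/9$, the bound~\eqref{time} shows that the two success probabilities sum to at most $1+\mathrm e/9<4/3$. \qed

\medskip
One may insist, as in~\cite{LM18}, that $F_r$ depend on every element of $S_r$. To achieve this, add $|S\cap S_r|$ to $F_r(S)$ and take $b=-\mu$. This only translates the polytopes and increases $M$ by $2m$.

\section{Proofs of Theorem~\ref{thm:all} and Corollary~\ref{cor:two}}

\paragraph{The instances.} Take the path and the times $t_j$ of Section~\ref{app:local}. Put
\[
\theta=\lceil8\ell\ln(20\ell L_P)\rceil,\qquad n=2\ell\theta .
\]
Let $V_j$ be the set of the $2n$ copies of $v_j$, grouped into $n$ pairs. Let $W_j$ contain one element of each pair, chosen uniformly and independently. Let the vector $s_j$ equal $1$ on $W_j$, $-1$ on $V_j\setminus W_j$, and $0$ elsewhere. Set $b=-s_0$.

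For $1\le j\le\ell$, put $X_j=V_{j-1}\cup V_j$ and $Y_j=W_{j-1}\cup W_j$. For $S\subseteq X_j$, define
\[
G^0_j(S)=\min\{|S|,|X_j\setminus S|\},\qquad G_j(S)=\min\{G_j^0(S),\ \theta+|S\triangle Y_j|\}.
\]
The function $G^0_j$ is concave in $|S|$, and hence submodular. To see that $G_j$ is submodular, introduce two auxiliary vertices $p$ and $q$. Join $p$ to each element of $Y_j$, and $q$ to each element of $X_j\setminus Y_j$, by undirected edges of unit capacity. Add an arc $p\to q$ of capacity $\theta$ and an arc $q\to p$ of capacity $4n$. Then $G_j$ is the cut function of this network, minimized over the sides of $p$ and $q$. Partial minimization preserves submodularity. The base polytopes of $G_j^0$ and $G_j$ are
\[
\mathcal Q^0_j=\{z\in[-1,1]^{X_j}:z(X_j)=0\},\qquad\mathcal Q_j=\{z\in\mathcal Q^0_j:z(Y_j)\le\theta\}.
\]

In the \emph{closed} instance, $F_r(S)=\sum_{j:r_j=r}G_j(S\cap X_j)$. The \emph{open} instance is the same, except that $G^0_\ell$ replaces $G_\ell$. In both cases $\B_r$ is a product with one factor for each step labeled $r$, and its remaining coordinates are zero. Each factor has $4n$ coordinates in $[-1,1]$, and $D_b(0)=-n$. This gives (a).

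In the closed instance, the set $\bigcup_jW_j$ shows that $\OPT_b\le\ell\theta-n=-n/2$. In the open instance, choose $s_{j-1}-s_j\in\mathcal Q_j$ for $j<\ell$, and $s_{\ell-1}\in\mathcal Q^0_\ell$. This point has $Ay+b=0$, so $\OPT_b=0$.

It follows that a minimizer $S$ of the closed instance has $G_\ell(S\cap X_\ell)<G^0_\ell(S\cap X_\ell)$. Its last term therefore equals $\theta+|(S\cap X_\ell)\triangle Y_\ell|$. The elements of $V_\ell$ occur in no other term, so $S\cap V_\ell=W_\ell$.

\paragraph{A reference run.} Fix the schedule and the random choices of the algorithm. In the \emph{reference run}, the factor of step $j$ is answered by projecting onto $\mathcal Q^0_j$ in the iterations $t<t_j$, and onto $\mathcal Q_j$ from iteration $t_j$ on.

Consider an answer $z\in\mathcal Q^0_j$ of the first kind, given in iteration $t$. As before, $t\le t_{j-1}$ and $j\ge2$. Before iteration $t_{j-1}$, the reference run has used no polytope $\mathcal Q_k$ with $k>j-2$. So the query, and hence $z$, is a function of $W_0,\dots,W_{j-2}$ and is independent of $Y_j$. Since $z(X_j)=0$, the value $z(Y_j)$ is a sum of $2n$ independent terms $\pm(z_i-z_{i'})/2$, one for each pair $\{i,i'\}$. By Hoeffding's inequality,
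\[
\mathbb P\big(z(Y_j)>\theta\big)\le\mathrm e^{-\theta^2/(4n)}=\mathrm e^{-\theta/(8\ell)}\le\frac1{20\ell L_P}.
\]
If $z(Y_j)\le\theta$, then $z$ is also the projection onto the smaller polytope $\mathcal Q_j$.

Let $\mathcal E$ be the event that $t_\ell>T$ and that all answers of the first kind lie in their polytopes $\mathcal Q_j$. There are at most $\ell T$ such answers. By~\eqref{time} and a union bound, $\mathbb P(\mathcal E)\ge1-\mathrm e/20-1/400>0.86$. On $\mathcal E$, the runs on the open and on the closed instance both coincide with the reference run.

\paragraph{Conclusion.} A successful output $y$ has $D_b(y)>-n/2$ in the open instance. In the closed instance it has $D_b(y)\le\OPT_b\le-n/2$. So on $\mathcal E$ the algorithm fails on one of the two. The two success probabilities, averaged over the sets $W_j$, sum to at most $1.14<4/3$.

When $t_\ell>T$, the reference run does not depend on $W_\ell$. The algorithm therefore finds a minimizer of the closed instance with probability at most $0.14+2^{-n}<2/3$. This proves (b).

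For Corollary~\ref{cor:two}, take $S_1=S_2=[\ell+1]$ and $C_t=\{1,2\}$, so that $L=L_P=\ell$. The enlarged ground set has $2n(\ell+1)=O(\ell^3\log\ell)$ elements. Choose the largest $\ell$ for which this number is at most $N$, pad with irrelevant elements, and absorb $b$ into $F_1$. An algorithm that makes $T$ adaptive projections can be simulated in $T$ iterations. Hence $T>\ell/20=\Omega((N/\log N)^{1/3})$. \qed

\end{document}
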